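# One-Pass Kernel Ridge Regression: Tight Bounds on the Number of Stored Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Nyström methods such as INK-Estimate match the fixed-design risk of exact kernel ridge regression (KRR) at every step. They keep few columns, but they retain all $n$ inputs in order to compute them. The column budget of INK-Estimate contains the ratio $\rho$ of the largest kernel eigenvalue to the regularization, a factor that later work removed. We show that $\rho$ becomes unavoidable once the inputs themselves are counted. Let $d$ bound the effective dimension. A one-pass learner that accesses inputs through kernel evaluations, and stays within a constant factor of the exact risk, must store $\Omega(\min\{n,d\sqrt\rho\})$ inputs. This holds for the Gaussian kernel, even with unlimited computation and unlimited memory for numbers. If the stored inputs are chosen deterministically from kernel values, the bound rises to $\Omega(\min\{n,d\rho\})$. We match both bounds up to logarithmic factors with an algorithm that replaces labels by local ridge fits before sampling. Its risk is within a factor $1+\varepsilon$ of the exact risk at all times. With two passes, $\widetilde O(d)$ inputs suffice for every $\rho$.

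## 1 INTRODUCTION

Exact KRR on $n$ samples works with an $n\times n$ kernel matrix. Alaoui and Mahoney [1] showed that a small subset of its columns, sampled by ridge leverage scores (RLSs), preserves the risk of the exact solution up to a constant factor. This guarantee is *relative*: it adapts to the target and the noise level, and has no additive term.

Calandriello, Lazaric and Valko [3] obtained the same guarantee sequentially. Their INK-Estimate algorithm reads each column once and keeps $\widetilde O((1+\rho)d)$ columns. They ask whether the dependence on $\rho$ can be improved, and their later SQUEAK algorithm [4, 5] removes it from the number of columns.

However, a pass over the *columns* is more than a pass over the *data*, because column $t$ involves all earlier inputs. SQUEAK builds its dictionary in one pass over the data, but, as noted in [4], this does not extend to the regression weights. When a point joins the dictionary, the Nyström solution needs its kernel values with all earlier samples, including the discarded ones. Existing methods therefore keep all inputs [3, 4] or revisit them [1, 5, 13]. We ask how many inputs a one-pass learner really needs for the risk guarantee of [3].

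Earlier lower bounds concern other resources or guarantees. Cesa-Bianchi et al. [6] and Fernández et al. [11] count kernel evaluations. Cohen et al. [8] count the rows of an online spectral approximation that never discards a selected row. Quan and Lin [14] study the memory needed for optimal rates on i.i.d. streams. On the algorithmic side, Shi and Phillips [16] and Dickens [9] approximate the ridge coefficients in one pass. They store linear combinations of explicit feature vectors, which kernel access does not provide. Simply keeping the labels of the sampled points inflates the variance [18].

**Main contributions** We determine, up to logarithmic factors, how many inputs must be stored for a constant risk ratio.

| Selection of inputs | Lower bound (Thm. 1) | Upper bound (Thm. 2) |
|---|---|---|
| Unrestricted | $\Omega(\min\{n,d\sqrt\rho\})$ | $\widetilde O(\min\{n,d\sqrt\rho\})$ |
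| Deterministic, from kernel values | $\Omega(\min\{n,d\rho\})$ | $\widetilde O(\min\{n,d\rho\})$ |

The lower bounds apply once $\rho$ and $n/d$ exceed a constant. They allow arbitrary nonlinear predictors, and show that for large $\rho$ a constant fraction of the stream must be kept even when $d=4$. To our knowledge, the upper bounds are the first to achieve the relative risk guarantee on arbitrary kernel streams, in one pass, with memory that depends only polylogarithmically on $n$ for given $d$ and $\rho$.

## 2 BACKGROUND

**Notation.** We write $[n]=\{1,\dots,n\}$, $\preceq$ for the semidefinite order, and $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^\top\mathbf A\mathbf u$. Unmarked norms are Euclidean or spectral. We abbreviate $\mathbf A+\nu\mathbf I$ as $\mathbf A+\nu$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$.

### 2.1 Exact Kernel Ridge Regression

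The inputs $x_1,x_2,\dots$ and the target $f^*$ are fixed in advance. The labels are $y_t=f^*(x_t)+\eta_t$, where the noise is i.i.d. with mean zero and variance $\sigma^2$. A kernel $\mathcal K$ with feature map $\varphi$ gives the matrices $\boldsymbol\Phi_t=[\varphi(x_1),\dots,\varphi(x_t)]$ and $\mathbf K_t=\boldsymbol\Phi_t^\top\boldsymbol\Phi_t$. We work in the span of the features, which has dimension at most $n$.

Fix $\mu>0$, and let $\mathbf f_t^*=(f^*(x_i))_{i\le t}$. Exact KRR predicts $\mathbf K_t(\mathbf K_t+\mu)^{-1}\mathbf y_t$ and has risk
$$\mathcal R_t^*=\|\mu(\mathbf K_t+\mu)^{-1}\mathbf f_t^*\|^2+\sigma^2\operatorname{Tr}\big(\mathbf K_t^2(\mathbf K_t+\mu)^{-2}\big).\tag{1}$$
The effective dimension is $d_{\rm eff}(\mathbf K,\nu)=\operatorname{Tr}(\mathbf K(\mathbf K+\nu)^{-1})$. The diagonal entries of $\mathbf K(\mathbf K+\nu)^{-1}$ are the RLSs.

**Definition 1.** The class $\mathcal P(n,d,\rho)$ consists of the instances of length at most $n$ whose full kernel matrix satisfies $d_{\rm eff}(\mathbf K,\mu)\le d$ and $\lambda_{\max}(\mathbf K)\le\rho\mu$.

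By eigenvalue interlacing, both inequalities also hold for every prefix.

### 2.2 Learning with Few Stored Inputs

**Definition 2.** An *$m$-slot learner* starts with $\mathcal I_0=\emptyset$. At step $t$ it receives $y_t$ and the values $\mathcal K(x_t,x_j)$ for $j\in\mathcal I_{t-1}\cup\{t\}$. It then chooses $\mathcal I_t\subseteq\mathcal I_{t-1}\cup\{t\}$ with $|\mathcal I_t|\le m$.

To predict at $i\le t$, it receives $i$ and the values $\mathcal K(x_i,x_j)$ for $j\in\mathcal I_t\cup\{i\}$, and returns $\widehat y_{t,i}$. Predictions do not change its state. Its risk is
$$\mathcal R_t=\mathbb E_\eta\sum_{i\le t}\big(\widehat y_{t,i}-f^*(x_i)\big)^2.$$
The learner knows $n,d,\rho,\mu$. It may use random coins, remember every number it has received, and perform any measurable computation. It has *deterministic selection* if $\mathcal I_t$ depends only on the kernel values received.

The risk $\mathcal R_t$ is a function of the coins. The approximate linear dependence rule [10] and the coherence rule [15] are examples of deterministic selection. Our benchmark is the following result, stated with its accuracy parameter set to $1/2$.

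**Proposition 1** ([3, Thm. 2 and Cor. 1]). *Let $\gamma>1$. With probability $1-\delta$, INK-Estimate keeps*
$$O\big((1+\lambda_{\max}(\mathbf K_n)/\gamma)\,d_{\rm eff}(\mathbf K_n,\gamma)\log(n/\delta)\big)$$
*columns, and its Nyström solution has risk at most $(1+2\gamma/\mu)^2\mathcal R_t^*$ at every step.*

**Discussion** A constant risk ratio corresponds to $\gamma\asymp\mu$, and then our $\rho$ agrees with that of [3] up to a constant. In terms of Def. 2, INK-Estimate uses $n$ slots.

A second pass avoids this cost. Nyström predictions have the form $\mathbf C(\mathbf C^\top\mathbf C+\mu)^{-1}\mathbf C^\top\mathbf y$, where row $i$ of $\mathbf C$ depends only on $x_i$ and the dictionary. One can build the dictionary with SQUEAK, and then accumulate $\mathbf C^\top\mathbf C$ and $\mathbf C^\top\mathbf y$. This stores $O(d\log(n/\delta))$ inputs, whatever the value of $\rho$.

## 3 LOWER BOUNDS FOR SEQUENTIAL REGRESSION

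We construct a target that equals a kernel column arriving late in the stream, plus an unknown intercept on the early samples. Estimating the intercept requires comparing early labels with entries of the late column. Exact KRR makes this comparison at every early input, whereas a one-pass learner can make it only at those it kept.

### 3.1 The Hard Instances

Set $k=\lfloor d/4\rfloor$ and $r=\rho/3$. For an integer $1\le M\le n/(2k)$ and a number $v>0$, both chosen later, put
$$N=\Big\lfloor\frac n{2kM}\Big\rfloor,\qquad \Lambda=MN,\qquad F=40\sqrt{Mr},\qquad \kappa=\sqrt{\frac{1-1/r}{e}}.$$
We use the Gaussian kernel $A\exp(-\|x-x'\|^2/2)$ with amplitude $A=\mu r/\Lambda$. Dividing both the kernel and $\mu$ by $A$ changes neither Eq. 1 nor Def. 1. We therefore describe the instances in units where $A=1$ and $\mu=\Lambda/r$.

There are $k$ distant groups. Each has $M$ *sites* $s_1,\dots,s_M$, one *probe* $s_0$, and hidden parameters $(\alpha,\mathbf g)\in\mathbb R\times\mathbb R^M$. These are *admissible* if $\alpha^2+\|\mathbf g\|^2/M\le200$. With $\xi_j=g_j-\alpha$, we prescribe for distinct $i,j\in[M]$
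$$\begin{aligned}\mathcal K(s_i,s_j)&=1-1/r,& f^*(s_j)&=F+g_j,\\ \mathcal K(s_0,s_j)&=\kappa(1+\xi_j/F),\qquad& f^*(s_0)&=F/\kappa.\end{aligned}\tag{2}$$
Thus $f^*(s_j)=(F/\kappa)\mathcal K(s_0,s_j)+\alpha$.

The first half of the stream contains $N$ copies of every site of every group. The second half contains $\Lambda$ copies of every probe. The noise is Gaussian with variance $Nv$, so the mean label at a site has noise variance $v$.

### 3.2 Analysis of the Hard Instances

We write $\mathcal R$ and $\mathcal R^*$ for the risks at the end of the stream.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\mu>0$, $n\ge d\ge4$, $\rho\ge6$ and $C\ge1$. Suppose an $m$-slot learner satisfies $\mathbb P(\mathcal R\le C\mathcal R^*)\ge1/2$ on every instance in $\mathcal P(n,d,\rho)$. Then*
$$m\ge\frac cC\min\{n,d\sqrt\rho\}-d.$$
*If it has deterministic selection, then*
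$$m\ge\frac c{C^2}\min\{n,d\rho\}-d.$$
*It suffices to assume the guarantee for Gaussian noise and Gaussian kernels of amplitude at most $\mu\rho d/n$.*

**Discussion** When $\rho\ge(n/d)^2$, the $n$ inputs retained by INK-Estimate are optimal up to a constant. On the same instances, a dictionary with the *spectral* guarantee of [3] can be found in one pass with $O(d\log n)$ slots [5]. In the one-pass setting, regression is therefore much harder than finding a good dictionary.

Taking $\rho=n/(\mu d)$ shows that the cost is polynomial in $n$ for bounded kernels too.

**Corollary 1.** *Let $\mu\ge1$, $d\ge4$ and $n\ge6\mu d$. For kernels bounded by one and effective dimension at most $d$, risk ratio $C$ requires $(c/C)\sqrt{nd/\mu}-d$ slots. With deterministic selection it requires $cn/(C^2\mu)-d$ slots.*

The proof of Thm. 1 is in App. A and rests on two lemmas. The first says that exact KRR does well on the instances.

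**Lemma 1.** *For admissible parameters, Eq. 2 can be realized by the Gaussian kernel on $\mathbb R^{k(M+2)}$, with kernel values between groups that do not depend on the hidden parameters. The instance belongs to $\mathcal P(n,d,\rho)$, and*
$$\mathcal R^*\le c_1k\Lambda\Big(\frac vM+\frac Mr\Big),\qquad c_1=5\cdot10^4.$$

The two terms are the variance and the squared bias. For $v=1$ they balance at $M=\sqrt r$, which is the origin of $\sqrt\rho$. The second lemma says that the learner's accuracy is governed by its number of slots per group, however large $M$ is.

**Lemma 2.** *Fix an $m$-slot learner, and set $v=1$ and $P=8m/k+3$. There is a distribution on admissible parameters under which the final predictions satisfy*
$$\sum_i\big(\widehat y_i-f^*(x_i)\big)^2\ge\frac{k\Lambda}{800P}$$
*with probability at least $0.76$ over parameters, noise and coins. For deterministic selection, the same holds with $v=4m/k+1$ and $P=4$.*

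## 4 MATCHING THE BOUNDS BY RELABELING

An algorithm that matches Thm. 1 has to meet three requirements.

1. The labels of discarded samples must still help average out the noise.
2. The bias introduced in doing so must be small relative to the exact bias, which can be very small.
3. Neither error may accumulate over the stream.

We address the first two by fitting KRR with a small ridge on a block of samples and passing the fitted values to the survivors. Refitting on fitted values is known as self-distillation [12]. For the third we use merge-and-reduce [2], which DISQUEAK [5] also applies to kernel dictionaries.

Let $n\ge2$, $d,\rho\ge1$ and $\varepsilon,\delta\in(0,1)$. Set
$$L=\lceil\log_2n\rceil,\quad \zeta=\frac\varepsilon{40L},\quad q=\frac3{\zeta^2}\log\frac{6n^3}\delta,\quad \theta=\frac{\varepsilon^2}{10^3L^2\sqrt\rho},\quad m_0=\frac{6qd}\theta.\tag{3}$$

### 4.1 Reducing One Block

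A *block* $\mathcal B$ is a list of triples $(x_i,w_i,z_i)$, each consisting of an input, a weight and a surrogate label. Let $\boldsymbol\Phi_{\mathcal B}$ have columns $\sqrt{w_i}\varphi(x_i)$. Put $\mathbf K_{\mathcal B}=\boldsymbol\Phi_{\mathcal B}^\top\boldsymbol\Phi_{\mathcal B}$ and $\boldsymbol\Sigma_{\mathcal B}=\boldsymbol\Phi_{\mathcal B}\boldsymbol\Phi_{\mathcal B}^\top$.

> **Subroutine 1: Fit-and-Thin$(\mathcal B)\to\mathcal B'$**
>
> 1. Set $\nu_{\mathcal B}=\inf\{\nu>0:d_{\rm eff}(\mathbf K_{\mathcal B},\nu)\le3d\}$, $\ \mu_{\mathcal B}=\nu_{\mathcal B}+\mu/n$, and $\gamma_{\mathcal B}=\theta\mu_{\mathcal B}$.
> 2. Replace $\mathbf z$ by $\mathbf K_{\mathcal B}(\mathbf K_{\mathcal B}+\gamma_{\mathcal B})^{-1}\mathbf z$.
> 3. Set $\tau_i=[\mathbf K_{\mathcal B}(\mathbf K_{\mathcal B}+\mu_{\mathcal B})^{-1}]_{ii}$ and $p_i=\min\{1,q\tau_i/\theta\}$.
> 4. Independently for each $i$, put $(x_i,\,w_i/p_i,\,z_i/\sqrt{p_i})$ in $\mathcal B'$ with probability $p_i$.

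Write $\boldsymbol\Delta_{\mathcal B}=\boldsymbol\Sigma_{\mathcal B'}-\boldsymbol\Sigma_{\mathcal B}$ and $\mathbf G_{\mathcal B}=\boldsymbol\Sigma_{\mathcal B}+\mu_{\mathcal B}$. A call is *good* if
$$\pm\boldsymbol\Delta_{\mathcal B}\preceq\zeta(\boldsymbol\Sigma_{\mathcal B}+\gamma_{\mathcal B})\qquad\text{and}\qquad\operatorname{Tr}(\mathbf G_{\mathcal B}^{-1}\boldsymbol\Delta_{\mathcal B})\le3\zeta d.\tag{4}$$
Both conditions can be checked from $\mathbf K_{\mathcal B}$ and the set of survivors.

**Lemma 3.** *Let $\delta_0=\delta/(3n^2)$. A call is good with probability at least $1-2\delta_0$, and a good call has $|\mathcal B'|\le m_0$. For each fixed vector $\mathbf h$, with probability at least $1-\delta_0$,*
$$\|\boldsymbol\Delta_{\mathcal B}\mathbf h\|_{\mathbf G_{\mathcal B}^{-1}}^2\le\chi\zeta^2\|\mathbf h\|^2_{\boldsymbol\Sigma_{\mathcal B}+\gamma_{\mathcal B}}\tag{5}$$
*holds with $\chi=\theta$. On a good call, it holds for all $\mathbf h$ with $\chi=1$.*

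**Remark** The extra factor $\theta$ for a fixed vector is what separates $\sqrt\rho$ from $\rho$. The proof for the randomized algorithm uses this factor in addition to the spectral condition in Eq. 4.

The next lemma describes the effect of a call on the labels.

**Lemma 4.** *On a good call, the linear map $\mathbf z_{\mathcal B}\mapsto\mathbf z_{\mathcal B'}$ has squared norm at most $1+\zeta$. Moreover, for any vector $\mathbf f$ in feature space, define*
$$\mathbf r_{\mathcal B}=\mathbf z_{\mathcal B}-\boldsymbol\Phi_{\mathcal B}^\top\mathbf f,\qquad J_{\mathcal B}=\|\mathbf r_{\mathcal B}\|^2+\gamma_{\mathcal B}\|\mathbf f\|^2,$$
$$\mathbf f_{\mathcal B}=(\boldsymbol\Sigma_{\mathcal B}+\gamma_{\mathcal B})^{-1}\boldsymbol\Phi_{\mathcal B}\mathbf z_{\mathcal B},\qquad \mathbf h_{\mathcal B}=\mathbf f_{\mathcal B}-\mathbf f,$$
*and define $\mathbf r_{\mathcal B'}$ likewise. Then*
$$\|\mathbf h_{\mathcal B}\|^2_{\boldsymbol\Sigma_{\mathcal B}+\gamma_{\mathcal B}}+\gamma_{\mathcal B}\|\mathbf f_{\mathcal B}\|^2\le J_{\mathcal B},\qquad\|\mathbf r_{\mathcal B'}\|^2\le(1+\zeta)J_{\mathcal B},\tag{6}$$
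$$\boldsymbol\Phi_{\mathcal B'}\mathbf r_{\mathcal B'}-\boldsymbol\Phi_{\mathcal B}\mathbf r_{\mathcal B}=\boldsymbol\Delta_{\mathcal B}\mathbf h_{\mathcal B}-\gamma_{\mathcal B}\mathbf f_{\mathcal B}.\tag{7}$$

### 4.2 Merging Blocks

> **Algorithm 1: Relabel-Merge**
>
> 1. On receiving $(x_t,y_t)$, create the block $\{(x_t,1,y_t)\}$ at level $0$.
> 2. While two blocks have the same level $l-1$, concatenate them and apply Fit-and-Thin. The output replaces them and has level $l$. If it has more than $m_0$ entries, empty it.
> 3. To predict, concatenate all current blocks into $(\widetilde{\boldsymbol\Phi},\widetilde{\mathbf z})$ and use $x\mapsto\varphi(x)^\top\widetilde{\mathbf f}$, where
> $$\widetilde{\mathbf f}=\widetilde{\boldsymbol\Phi}\,\psi(\widetilde{\boldsymbol\Phi}^\top\widetilde{\boldsymbol\Phi})\,\widetilde{\mathbf z},\qquad\psi(\lambda)=\frac{\mathbb I\{\lambda\ge\theta\mu\}}{\lambda+\mu}.$$

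Step 3 is KRR on the stored data with the smallest eigenvalues removed. All steps use only kernel evaluations allowed by Def. 2.

For the analysis, fix a time $t$. *Layer $l$* is the concatenation of the blocks obtained from the first $t$ samples by performing only the calls whose output has level at most $l$. We denote its feature matrix and labels by $\boldsymbol\Phi^{(l)}$ and $\mathbf z^{(l)}$, and put $\boldsymbol\Sigma^{(l)}=\boldsymbol\Phi^{(l)}\boldsymbol\Phi^{(l)\top}$. Layer $0$ is the raw data and layer $L$ is the algorithm's state. Passing from layer $l-1$ to layer $l$ reduces a collection $\mathcal C_l$ of disjoint blocks and leaves the rest unchanged.

**Lemma 5.** *On an instance in $\mathcal P(n,d,\rho)$, suppose all calls are good, and write $\boldsymbol\Sigma=\boldsymbol\Sigma^{(0)}$. Then, for every $l\in[L]$,*
$$\sum_{\mathcal B\in\mathcal C_l}\mu_{\mathcal B}\le2\mu,\qquad\pm(\boldsymbol\Sigma^{(l)}-\boldsymbol\Sigma)\preceq3l\zeta(\boldsymbol\Sigma+\theta\mu).$$

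**Discussion** Each block chooses its ridge locally, yet the ridges $\gamma_{\mathcal B}$ of a whole layer sum to at most $2\theta\mu$. The error thus grows with the number of layers rather than the number of blocks. The data-dependent ridge and the trace estimate in the proof are adapted from the projection-cost preservation argument of Cohen, Musco and Musco [7].

### 4.3 Analysis of Relabel-Merge

The *deterministic variant* replaces $\sqrt\rho$ by $\rho$ in Eq. 3 and takes $\delta=1/2$. In each call it uses the lexicographically first good outcome of positive probability, which exists by Lem. 3.

**Theorem 2.** *On every instance in $\mathcal P(n,d,\rho)$, with probability at least $1-\delta$, Alg. 1 satisfies*
$$\mathcal R_t\le(1+\varepsilon)\mathcal R_t^*\qquad\text{for all }t.$$
*It uses*
$$m=O\big(d\sqrt\rho\;\varepsilon^{-4}\log^5n\,\log(n/\delta)\big)$$
*slots, and retains two real numbers per stored input. The deterministic variant always satisfies the same risk bound, and uses $O(d\rho\,\varepsilon^{-4}\log^6n)$ slots.*

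The lemmas are proved in App. B and the theorem in App. C. There are at most $n/2^l$ calls at level $l$, each on at most $\min\{2^l,2m_0\}$ entries. Counting each call at cubic cost, the updates of Alg. 1 take $O(nm_0^2)$ time in total. Forming a predictor takes $O(m^3)$ time and $O(m^2)$ scratch space. We make no efficiency claim for the deterministic variant.

Since $n$ slots always suffice, the two theorems give the following.

**Corollary 2.** *For every $C>1$ there is $C_0$ such that, for $d\ge4$, $\rho\ge C_0$ and $n\ge C_0d$, the fewest slots achieving risk ratio $C$ at all times on $\mathcal P(n,d,\rho)$, with probability at least $1/2$, is*
$$\widetilde\Theta\big(\min\{n,d\sqrt\rho\}\big).$$
*With deterministic selection it is $\widetilde\Theta(\min\{n,d\rho\})$.*

**Discussion** The quantity $d\rho$, which appears in [3] as a column budget, is thus the right number of inputs for deterministic selection. Randomization reduces it to $d\sqrt\rho$, and no learner does better by more than logarithmic factors.

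## 5 CONCLUSION

The risk guarantee of sequential Nyström regression can be achieved in one pass over the data without retaining the stream. The price is a factor $\sqrt\rho$ over the two-pass dictionary size, or a factor $\rho$ with deterministic selection.

We have not optimized the logarithmic factors, and we do not determine the sharp dependence on $\varepsilon$ or on a growing ratio $C$. Our lower bounds use an adversarial order, high-dimensional inputs, and access through kernel evaluations. They do not cover random-order streams or learners that manipulate input coordinates.

## A Extended proofs of Section 3

*Proof of Lemma 1.*

**Geometry.** Give each group its own orthonormal vectors $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_M$. Let $b=\sqrt{-\log(1-1/r)}$. Since $r\ge2$, we have $1/r\le b^2<1$. For a large number $\Gamma$, set
$$s_j=\Gamma\mathbf e_*+b\mathbf e_j,\qquad u_j=b^{-1}\log(1+\xi_j/F)\quad(j\in[M]),\qquad s_0=\Gamma\mathbf e_*+\sum_{j=0}^Mu_j\mathbf e_j.$$
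Admissibility gives $\|\boldsymbol\xi\|\le\|\mathbf g\|+|\alpha|\sqrt M\le20\sqrt M$, so $|\xi_j|/F\le1/2$. Using $|\log(1+x)|\le2|x|$ for $|x|\le1/2$,
$$\sum_{j=1}^Mu_j^2\le4r\|\boldsymbol\xi\|^2/F^2\le1.$$
Choose $u_0\ge0$ so that $\sum_{j=0}^Mu_j^2=1$. Then $\|s_i-s_j\|^2=2b^2$ and $\|s_0-s_j\|^2=1+b^2-2bu_j$, which gives Eq. 2.

Points in different groups are orthogonal, and their squared norms are $\Gamma^2+b^2$ or $\Gamma^2+1$. Their kernel values are therefore independent of the hidden parameters, and at most $e^{-\Gamma^2}$.

**Spectrum of one group.** Let $\mathbf K$ be the $2\Lambda\times2\Lambda$ kernel matrix of one group, and let $\boldsymbol\Sigma$ be the sum of the outer products of its features. Its trace gives $\lambda_{\max}(\mathbf K)\le2\Lambda<\rho\mu$.

The mean $\bar\varphi$ of the site features satisfies $\|\bar\varphi\|^2\ge1-1/r$. If $\mathbf P$ projects onto the span of $\bar\varphi$ and $\varphi(s_0)$, then
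$$\operatorname{Tr}((\mathbf I-\mathbf P)\boldsymbol\Sigma)\le N\sum_{j=1}^M\|\varphi(s_j)-\bar\varphi\|^2=\Lambda(1-\|\bar\varphi\|^2)\le\mu.$$
The matrix $\boldsymbol\Sigma(\boldsymbol\Sigma+\mu)^{-1}$ is bounded above by both $\mathbf I$ and $\boldsymbol\Sigma/\mu$. Hence $d_{\rm eff}(\mathbf K,\mu)\le2+1=3$, and the variance term in Eq. 1 is at most $3Nv=3\Lambda v/M$.

**Bias of one group.** For every $\mathbf w$,
$$\|\mu(\mathbf K+\mu)^{-1}\mathbf f^*\|\le\mu\|\mathbf w\|+\|\mathbf f^*-\mathbf K\mathbf w\|.\tag{8}$$
Let $\mathbf 1_s$ and $\mathbf 1_p$ indicate the site samples and the probe samples. Put $\kappa'=\kappa(1+\bar\xi/F)$, where $\bar\xi$ is the mean of the $\xi_j$, and put
$$D=1-\frac1r+\frac1{rM}-\kappa\kappa'.$$
We have $0<\kappa'<1$ and $\kappa\kappa'\le\frac32\kappa^2\le0.56(1-1/r)$. Therefore $D\ge1/5$ and $\kappa\kappa'/D\le2$.

The vector $\mathbf K(\mathbf 1_s-\kappa'\mathbf 1_p)/\Lambda$ vanishes on the probe and equals $D-\kappa\kappa'\xi_j/F$ on site $j$. Take
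$$\mathbf w=\frac F{\kappa\Lambda}\mathbf 1_p+\frac\alpha{D\Lambda}(\mathbf 1_s-\kappa'\mathbf 1_p).$$
Then $\mathbf f^*-\mathbf K\mathbf w$ vanishes on the probe and equals $\alpha\kappa\kappa'\xi_j/(DF)$ on site $j$. Using $1/\kappa\le5/2$ and $|\alpha|\le10\sqrt2$, we obtain
$$\mu\|\mathbf w\|\le\frac{\sqrt\Lambda}r\big(100\sqrt{Mr}+100\big)\le200\sqrt{\frac{\Lambda M}r},\qquad\|\mathbf f^*-\mathbf K\mathbf w\|\le15\sqrt{\frac\Lambda{Mr}}.$$
By Eq. 8, the squared bias is at most $215^2\Lambda M/r$.

**All groups.** As $\Gamma\to\infty$, the full kernel matrix tends to the direct sum of the $k$ group matrices, uniformly over admissible parameters. The direct sum has effective dimension at most $3k<d$, largest eigenvalue at most $2\Lambda<\rho\mu$, and risk at most $k\Lambda(3v/M+215^2M/r)$.

These three quantities are uniformly continuous on the compact set of unit-diagonal positive semidefinite matrices and uniformly bounded targets. Each required inequality has slack, so one finite $\Gamma$ works for all admissible parameters. Finally, the stream has length $2k\Lambda\le n$. ∎

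*Proof of Lemma 2.*

Let $\mathcal J_a\subseteq[M]$ be the set of sites of group $a$ with a stored copy at the end of the first half. Call group $a$ *light* if $|\mathcal J_a|\le4m/k$. Since $\sum_a|\mathcal J_a|\le m$, at least three quarters of the groups are light.

Kernel values in the first half do not depend on the hidden parameters. Thus $\mathcal J_a$ is a function of the coins and the first-half labels. With deterministic selection it is a fixed set.

**The distributions.** Independently for each group, draw $\alpha\sim\mathcal N(0,1)$ and draw $\mathbf g$ as follows.

- In the general case, all $g_j$ are independent standard Gaussians, independent of $\alpha$.
- For deterministic selection, set $g_j=\alpha$ for $j\in\mathcal J_a$, and draw the other $g_j$ as in the general case.

If the result is not admissible, reset that group's parameters to zero. In both cases $\mathbb E[\alpha^2+\|\mathbf g\|^2/M]=2$, so a given group is reset with probability at most $0.01$.

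**One prediction.** Fix a sample $i$ at site $j$ of group $a$. Consider the experiment in which group $a$ is never reset. The learner is given the numbers prescribed by Eq. 2 whether or not they are realizable, and we extend it arbitrarily to such inputs. This experiment agrees with the real one with probability at least $0.99$.

Condition on the coins, all variables of the other groups, the second-half noise, and the first-half labels of group $a$. This fixes $\mathcal J_a$. By Def. 2 and Lem. 1, the prediction $\widehat y_i$ is then a function of
$$\big(\xi_{j'}:j'\in\mathcal J_a\cup\{j\}\big).$$
Condition on these values too. Since $f^*(x_i)=F+\xi_j+\alpha$, the only remaining uncertainty in the error is $\alpha$. We claim that for a light group its conditional law is Gaussian with precision (inverse variance) at most $P$.

In the general case, given the labels, the $g_{j'}$ are independent Gaussians with variance $1/2$, independent of $\alpha$. Each observed $\xi_{j'}=g_{j'}-\alpha$ adds $2$ to the precision of $\alpha$. The total is at most $1+2(|\mathcal J_a|+1)\le P$.

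For deterministic selection, $\xi_{j'}=0$ on $\mathcal J_a$. The labels of these sites add $|\mathcal J_a|/v\le1$ to the prior precision $1$. If $j\notin\mathcal J_a$, then given the labels $g_j$ is independent of $\alpha$ and has precision $1+1/v\le2$. Observing $\xi_j$ adds this amount. The total is at most $4=P$.

A Gaussian of precision at most $P$ puts mass at most $0.05$ on any interval of radius $1/(20\sqrt P)$. In the real experiment, therefore,
$$\mathbb P\Big(a\text{ is light and }|\widehat y_i-f^*(x_i)|\le\tfrac1{20\sqrt P}\Big)\le0.06.\tag{9}$$

**All predictions.** By Markov's inequality, with probability at least $0.76$ the event in Eq. 9 holds for at most a quarter of the $k\Lambda$ first-half samples. At least three quarters of these samples belong to light groups. Hence at least half have squared error exceeding $1/(400P)$. ∎

*Proof of Theorem 1.*

Since $\Lambda\ge n/(4k)\ge n/d$, the amplitude $\mu r/\Lambda$ is at most $\mu\rho d/n$. The assumed guarantee therefore applies to all the instances above.

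On each instance, Markov's inequality over the noise shows that the total squared error is at most $2C\mathcal R^*$ with probability at least $1/4$ over noise and coins. This remains true when the parameters are random. Since $0.25+0.76>1$, this event intersects the event of Lem. 2. Lem. 1 then gives
$$\frac1P\le c_2C\Big(\frac vM+\frac Mr\Big),\qquad c_2=1600c_1.\tag{10}$$

In the general case, take $M=\lfloor\min\{\sqrt r,n/(2k)\}\rfloor\ge1$. Then $M/r\le1/M$, and Eq. 10 yields
$$8m+3k\ge\frac{kM}{2c_2C}\ge\frac{\min\{k\sqrt r,\,n/2\}}{4c_2C}.$$

For deterministic selection we may assume $r\ge8c_2C$, since otherwise the claimed bound is nonpositive for small $c$. Take $M=\lfloor\min\{r/(8c_2C),\,n/(2k)\}\rfloor\ge1$. Eq. 10 gives $v\ge M/(8c_2C)$, so
$$4m+k\ge\frac1{16c_2C}\min\Big\{\frac{kr}{8c_2C},\frac n2\Big\}.$$
Both claims follow from $d/8\le k\le d/4$ and $r=\rho/3$. ∎

## B Extended proofs of Section 4

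We use the matrix Bernstein inequality.

**Proposition 2** ([17, Thm. 6.1.1]). *Let $\mathbf X_i$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf X_i\|\le R$. Suppose $\|\sum_i\mathbb E\mathbf X_i\mathbf X_i^\top\|$ and $\|\sum_i\mathbb E\mathbf X_i^\top\mathbf X_i\|$ are at most $V$. Then, for $u>0$,*
$$\mathbb P\Big(\Big\|\sum_i\mathbf X_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{V+Ru/3}\Big).$$

*Proof of Lemma 3.*

We drop the subscript $\mathcal B$. If $d_1,d_2\le n$, $R=s/q$ and $V=s^2/q$ for some $s>0$, then Prop. 2 gives
$$\mathbb P\Big(\Big\|\sum_i\mathbf X_i\Big\|\ge\zeta s\Big)\le2n\,e^{-3q\zeta^2/8}\le\delta_0.\tag{11}$$
Let $\boldsymbol\phi_i$ be the columns of $\boldsymbol\Phi$, and let $\omega_i$ indicate that $i$ survives. Then
$$\tau_i=\|\boldsymbol\phi_i\|^2_{\mathbf G^{-1}},\qquad\boldsymbol\Delta=\sum_{i:\,0<p_i<1}(\omega_i/p_i-1)\boldsymbol\phi_i\boldsymbol\phi_i^\top.$$
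Here indices with $p_i=0$ are omitted because their columns vanish. For the indices in the sum, $\tau_i/p_i=\theta/q$, and both the absolute value and the variance of $\omega_i/p_i-1$ are at most $1/p_i$.

Put $\mathbf b_i=(\boldsymbol\Sigma+\gamma)^{-1/2}\boldsymbol\phi_i$. Then $\sum_i\mathbf b_i\mathbf b_i^\top\preceq\mathbf I$. Also $\|\mathbf b_i\|^2\le\tau_i/\theta$, because $\boldsymbol\Sigma+\gamma\succeq\theta\mathbf G$. We apply Eq. 11 three times.

**Spectral condition.** Take $\mathbf X_i=(\omega_i/p_i-1)\mathbf b_i\mathbf b_i^\top$. Since $\|\mathbf b_i\|^2/p_i\le1/q$, we can use $s=1$.

**Trace condition.** We have
$$\operatorname{Tr}(\mathbf G^{-1}\boldsymbol\Delta)=\frac\theta q\sum_i(\omega_i-p_i),\qquad\sum_ip_i\le\frac{3qd}\theta.$$
The summands $(\theta/q)(\omega_i-p_i)$ are bounded by $1/q$ and have total variance at most $3d/q$, so we can use $s=3d$. The same identity shows that a good call has $|\mathcal B'|\le3(1+\zeta)qd/\theta\le m_0$.

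**Fixed vector.** For $\mathbf h\ne0$, take
$$\mathbf X_i=(\omega_i/p_i-1)(\boldsymbol\phi_i^\top\mathbf h)\,\mathbf G^{-1/2}\boldsymbol\phi_i,\qquad s=\sqrt\theta\,\|\mathbf h\|_{\boldsymbol\Sigma+\gamma}.$$
From $|\boldsymbol\phi_i^\top\mathbf h|\le\sqrt{\tau_i/\theta}\,\|\mathbf h\|_{\boldsymbol\Sigma+\gamma}$ we get $\|\mathbf X_i\|\le s/q$. Both variance parameters are at most
$$\sum_i\mathbb E\|\mathbf X_i\|^2\le\frac\theta q\,\mathbf h^\top\boldsymbol\Sigma\mathbf h\le\frac{s^2}q.$$
This proves Eq. 5 with $\chi=\theta$. The case $\chi=1$ follows from Eq. 4 and $\mathbf G\succeq\boldsymbol\Sigma+\gamma$. ∎

*Proof of Lemma 4.*

The fitted labels are $\boldsymbol\Phi_{\mathcal B}^\top\mathbf f_{\mathcal B}$. Labels and columns are then rescaled by the same factors, so
$$\mathbf z_{\mathcal B'}=\boldsymbol\Phi_{\mathcal B'}^\top\mathbf f_{\mathcal B},\qquad\mathbf r_{\mathcal B'}=\boldsymbol\Phi_{\mathcal B'}^\top\mathbf h_{\mathcal B}.$$
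The vector $\mathbf f_{\mathcal B}$ minimizes the ridge objective whose value at $\mathbf f$ is $J_{\mathcal B}$. Expanding around this minimizer gives
$$J_{\mathcal B}=\|\mathbf z_{\mathcal B}-\boldsymbol\Phi_{\mathcal B}^\top\mathbf f_{\mathcal B}\|^2+\gamma_{\mathcal B}\|\mathbf f_{\mathcal B}\|^2+\|\mathbf h_{\mathcal B}\|^2_{\boldsymbol\Sigma_{\mathcal B}+\gamma_{\mathcal B}}.$$
Together with $\boldsymbol\Sigma_{\mathcal B'}\preceq(1+\zeta)(\boldsymbol\Sigma_{\mathcal B}+\gamma_{\mathcal B})$, this proves Eq. 6. Taking $\mathbf f=0$ gives the bound on the label map.

Finally, Eq. 7 is the difference of the identities
$$\boldsymbol\Phi_{\mathcal B'}\mathbf r_{\mathcal B'}=\boldsymbol\Sigma_{\mathcal B'}\mathbf h_{\mathcal B},\qquad\boldsymbol\Phi_{\mathcal B}\mathbf r_{\mathcal B}=\boldsymbol\Sigma_{\mathcal B}\mathbf h_{\mathcal B}+\gamma_{\mathcal B}\mathbf f_{\mathcal B}.\qquad∎$$

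*Proof of Lemma 5.*

Let $\mathbf W=\mu(\boldsymbol\Sigma+\mu)^{-1}$ and $T_l=\operatorname{Tr}(\mathbf W\boldsymbol\Sigma^{(l)})$. Then $0\preceq\mathbf W\preceq\mathbf I$, $\operatorname{Tr}(\mathbf I-\mathbf W)\le d$, and $T_0\le\mu d$.

Splitting the trace with $\mathbf I=(\mathbf I-\mathbf W)+\mathbf W$ gives, for every block and every $\nu>0$,
$$d_{\rm eff}(\mathbf K_{\mathcal B},\nu)=d_{\rm eff}(\boldsymbol\Sigma_{\mathcal B},\nu)\le d+\operatorname{Tr}(\mathbf W\boldsymbol\Sigma_{\mathcal B})/\nu.$$
Hence
$$\nu_{\mathcal B}\le\operatorname{Tr}(\mathbf W\boldsymbol\Sigma_{\mathcal B})/(2d).\tag{12}$$

Next, put $\mathbf E=\mathbf G_{\mathcal B}^{-1/2}\boldsymbol\Delta_{\mathcal B}\mathbf G_{\mathcal B}^{-1/2}$ and $\mathbf Z=\mathbf G_{\mathcal B}^{1/2}\mathbf W\mathbf G_{\mathcal B}^{1/2}-\mu_{\mathcal B}$. By Eq. 4, $\|\mathbf E\|\le\zeta$ and $\operatorname{Tr}\mathbf E\le3\zeta d$. The symmetric matrix $\mathbf Z$ has the same eigenvalues as
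$$\mathbf W^{1/2}\mathbf G_{\mathcal B}\mathbf W^{1/2}-\mu_{\mathcal B}=\mathbf W^{1/2}\boldsymbol\Sigma_{\mathcal B}\mathbf W^{1/2}-\mu_{\mathcal B}(\mathbf I-\mathbf W).$$
Its nuclear norm is therefore at most $\operatorname{Tr}(\mathbf W\boldsymbol\Sigma_{\mathcal B})+d\mu_{\mathcal B}$, and
$$\operatorname{Tr}(\mathbf W\boldsymbol\Delta_{\mathcal B})=\operatorname{Tr}(\mathbf E\mathbf Z)+\mu_{\mathcal B}\operatorname{Tr}\mathbf E\le\zeta\big(\operatorname{Tr}(\mathbf W\boldsymbol\Sigma_{\mathcal B})+4d\mu_{\mathcal B}\big).\tag{13}$$

Suppose $T_{l-1}\le2\mu d$. The blocks of $\mathcal C_l$ are disjoint and number at most $n$, so Eq. 12 gives $\sum_{\mathcal C_l}\mu_{\mathcal B}\le2\mu$. Eq. 13 then gives $T_l\le T_{l-1}+10\zeta\mu d$. Since $10L\zeta\le1$, induction yields $T_l\le(1+10l\zeta)\mu d\le2\mu d$ for all $l\le L$. This proves the first claim.

For the second, sum Eq. 4 over $\mathcal C_l$ and use the claim for layer $l-1$:
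$$\pm(\boldsymbol\Sigma^{(l)}-\boldsymbol\Sigma^{(l-1)})\preceq\zeta(\boldsymbol\Sigma^{(l-1)}+2\theta\mu)\preceq3\zeta(\boldsymbol\Sigma+\theta\mu).$$
The claim for layer $l$ follows. ∎

## C Proof of Theorem 2

At most $L+2$ blocks of size at most $m_0$ exist at any moment, which gives the slot bounds.

The stored inputs and weights do not depend on the labels. For fixed coins, the predictor is therefore linear in $\mathbf y$. Its risk is the squared error of the *noiseless run*, which uses the labels $f^*(x_i)$, plus a variance term.

**The event.** For each $t$, let
$$\mathbf f_t=(\boldsymbol\Phi_t\boldsymbol\Phi_t^\top+\mu)^{-1}\boldsymbol\Phi_t\mathbf f_t^*.$$
We require every call to be good and to satisfy Eq. 5, with $\chi=\theta$, for all the vectors $\mathbf f_{\mathcal B}-\mathbf f_t$ of the noiseless run. These vectors are determined before the call's coins are drawn. By Lem. 3, the requirement fails with probability at most $n(n+2)\delta_0\le\delta$. In the deterministic variant it always holds with $\chi=1$. On this event no block is emptied.

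Fix $t$ and drop it from the notation. Write $\beta=L\zeta=\varepsilon/40$ and $\widetilde{\boldsymbol\Sigma}=\boldsymbol\Sigma^{(L)}$. Let $\boldsymbol\Pi$ project onto the eigenspaces of $\widetilde{\boldsymbol\Sigma}$ with eigenvalue at least $\theta\mu$. By Alg. 1 and Lem. 5,
$$\widetilde{\mathbf f}=(\widetilde{\boldsymbol\Sigma}+\mu)^{-1}\boldsymbol\Pi\boldsymbol\Phi^{(L)}\mathbf z^{(L)},\qquad\pm(\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma)\preceq3\beta(\boldsymbol\Sigma+\theta\mu).\tag{14}$$

**Variance.** The label map between consecutive layers is block diagonal. By Lem. 4, the covariance of $\mathbf z^{(L)}$ is at most $(1+\zeta)^L\sigma^2\mathbf I\preceq e^\beta\sigma^2\mathbf I$. The variance term is thus at most
$$e^\beta\sigma^2\operatorname{Tr}\big(\boldsymbol\Sigma\boldsymbol\Pi\widetilde{\boldsymbol\Sigma}(\widetilde{\boldsymbol\Sigma}+\mu)^{-2}\big).$$
Put $a=(1+3\beta)/(1-3\beta)\le1+7\beta$. Eq. 14 gives $\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi\preceq a\boldsymbol\Pi\widetilde{\boldsymbol\Sigma}$.

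Let $\lambda_j$ and $\widetilde\lambda_j$ be the ordered eigenvalues of $\boldsymbol\Sigma$ and $\widetilde{\boldsymbol\Sigma}$. Eq. 14 and the min-max principle give $\widetilde\lambda_j\le a\lambda_j$ whenever $\widetilde\lambda_j\ge\theta\mu$. Hence the variance term is at most
$$e^\beta a\,\sigma^2\sum_{\widetilde\lambda_j\ge\theta\mu}\Big(\frac{\widetilde\lambda_j}{\widetilde\lambda_j+\mu}\Big)^2\le e^\beta a^3\sigma^2\sum_j\Big(\frac{\lambda_j}{\lambda_j+\mu}\Big)^2.$$
Since $e^\beta a^3\le e^{22\beta}\le1+\varepsilon$, it is within a factor $1+\varepsilon$ of the variance term in Eq. 1.

**Residuals.** From now on we consider the noiseless run. Let $\mathbf r_l=\mathbf z^{(l)}-\boldsymbol\Phi^{(l)\top}\mathbf f$. Then $\mathbf r_0=\mu(\mathbf K+\mu)^{-1}\mathbf f^*$ is the bias vector of exact KRR, and
$$\boldsymbol\Phi\mathbf r_0=\mu\mathbf f,\qquad\mu\|\mathbf f\|^2=\frac{\mathbf r_0^\top\mathbf K\mathbf r_0}\mu\le\rho\|\mathbf r_0\|^2.\tag{15}$$
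This is the only place where the bound on the largest eigenvalue is used.

By Eq. 6 and Lem. 5,
$$\|\mathbf r_l\|^2\le(1+\zeta)\big(\|\mathbf r_{l-1}\|^2+2\theta\mu\|\mathbf f\|^2\big),\qquad\sum_{\mathcal C_l}J_{\mathcal B}\le\|\mathbf r_{l-1}\|^2+2\theta\mu\|\mathbf f\|^2.$$
Since $(1+\zeta)^L\le2$, each of $\|\mathbf r_l\|^2$, $\sum_{\mathcal C_l}J_{\mathcal B}$ and $\theta\mu\|\mathbf f\|^2$ is at most
$$J:=2(1+2L\theta\rho)\|\mathbf r_0\|^2.$$

**Error in the normal equations.** Eqs. 14 and 15 give
$$(\widetilde{\boldsymbol\Sigma}+\mu)(\widetilde{\mathbf f}-\mathbf f)=\big(\boldsymbol\Phi^{(L)}\mathbf r_L-\boldsymbol\Phi\mathbf r_0\big)-(\mathbf I-\boldsymbol\Pi)\big(\boldsymbol\Phi^{(L)}\mathbf r_L+\widetilde{\boldsymbol\Sigma}\mathbf f\big).\tag{16}$$
We measure the right side in the norm $\|\mathbf u\|_\diamond=\|\mathbf u\|_{(\boldsymbol\Sigma+\mu)^{-1}}\le\|\mathbf u\|/\sqrt\mu$. By the definition of $\boldsymbol\Pi$, the second term has norm at most
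$$\sqrt\theta\,\|\mathbf r_L\|+\theta\sqrt\mu\,\|\mathbf f\|\le2\sqrt{\theta J}.$$

By Eq. 7, the first term telescopes into $\sum_{l=1}^L\sum_{\mathcal C_l}(\boldsymbol\Delta_{\mathcal B}\mathbf h_{\mathcal B}-\gamma_{\mathcal B}\mathbf f_{\mathcal B})$. For each layer, Cauchy–Schwarz and Eq. 6 give
$$\Big\|\sum_{\mathcal C_l}\gamma_{\mathcal B}\mathbf f_{\mathcal B}\Big\|_\diamond^2\le\frac1\mu\Big(\sum_{\mathcal C_l}\gamma_{\mathcal B}\Big)\Big(\sum_{\mathcal C_l}\gamma_{\mathcal B}\|\mathbf f_{\mathcal B}\|^2\Big)\le2\theta J.$$
Lem. 5 also gives $\sum_{\mathcal C_l}\mathbf G_{\mathcal B}\preceq3(\boldsymbol\Sigma+\mu)$. So, for every $\mathbf u$, Eqs. 5 and 6 imply
$$\Big|\mathbf u^\top\sum_{\mathcal C_l}\boldsymbol\Delta_{\mathcal B}\mathbf h_{\mathcal B}\Big|^2\le\Big(\sum_{\mathcal C_l}\|\mathbf u\|^2_{\mathbf G_{\mathcal B}}\Big)\Big(\sum_{\mathcal C_l}\|\boldsymbol\Delta_{\mathcal B}\mathbf h_{\mathcal B}\|^2_{\mathbf G_{\mathcal B}^{-1}}\Big)\le3\chi\zeta^2J\,\|\mathbf u\|^2_{\boldsymbol\Sigma+\mu}.$$
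By duality, $\|\sum_{\mathcal C_l}\boldsymbol\Delta_{\mathcal B}\mathbf h_{\mathcal B}\|_\diamond\le\zeta\sqrt{3\chi J}$.

**Bias.** Eq. 14 gives $\widetilde{\boldsymbol\Sigma}+\mu\succeq(1-3\beta)(\boldsymbol\Sigma+\mu)$. Summing the preceding bounds in Eq. 16, we obtain
$$\|\boldsymbol\Phi^\top(\widetilde{\mathbf f}-\mathbf f)\|\le\|\widetilde{\mathbf f}-\mathbf f\|_{\boldsymbol\Sigma+\mu}\le\frac{(\sqrt2L+2)\sqrt\theta+\beta\sqrt{3\chi}}{1-3\beta}\sqrt J\le\big(4L\sqrt\theta+2\beta\sqrt\chi\big)\sqrt J.\tag{17}$$

For Alg. 1 we have $\chi=\theta$. By Eq. 3, the square of the right side is at most
$$25L^2\theta J=\big(50L^2\theta+100L^3\theta^2\rho\big)\|\mathbf r_0\|^2\le\frac{\varepsilon^2}9\|\mathbf r_0\|^2.$$

For the deterministic variant we have $\chi=1$ and $\theta=\varepsilon^2/(10^3L^2\rho)$. Then $\sqrt J\le1.5\|\mathbf r_0\|$ and $4L\sqrt\theta+2\beta\le0.18\varepsilon$. The right side of Eq. 17 is again at most $\varepsilon\|\mathbf r_0\|/3$.

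In both cases,
$$\|\mathbf f^*-\boldsymbol\Phi^\top\widetilde{\mathbf f}\|^2\le(1+\varepsilon/3)^2\|\mathbf r_0\|^2\le(1+\varepsilon)\|\mathbf r_0\|^2.$$
Adding the variance bound gives $\mathcal R_t\le(1+\varepsilon)\mathcal R_t^*$ for every $t$. ∎
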